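\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{model}{Model}

\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\textbf{Imputing the counts of rare species from scarce data: minimax rates without a low-rank assumption}}
\author{Claude}
\date{Autonomous unpublished manuscript}

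\begin{document}
\maketitle

\begin{abstract}
Missing counts in monitoring surveys can be imputed with a zero-inflated Poisson log-normal model, whose latent covariance is taken to be identifiable and of low rank. We show that neither property is needed. We consider $n$ sites, $p$ years and about $k$ informative visits per site. Latent means and variances are bounded, and visits are ignorable and follow a known design in which the effort varies between sites with a bounded hazard rate. An imputation is judged by its Kullback--Leibler regret against the true predictive distribution.

For $k\ge1$ and $n\ge p$, a regret of order $\sqrt{p/n}$ is attainable for every covariance matrix, uniformly in $k$, even when presence has its own latent layer. When all years are equally monitored, this rate is exact as soon as the rank may reach $k\sqrt{n/p}$. For that design we also find the minimax regret for every rank and every $k$, up to its own logarithm, and hence a necessary and sufficient condition for consistent imputation. The main tool is a dimension-free bound on the divergence between Poisson log-normal laws, valid for singular covariances.

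We deduce a bound on the conditional coverage error of prediction intervals. With year effects only and no latent presence layer, a convex program attains the rate $\sqrt{p/n}$ when $n\ge p\max(k,k^{-2})$. If the latent law is not assumed Gaussian, the number of sites must grow exponentially in $k$.
\end{abstract}

\section{Introduction}

\paragraph{Context.}
A monitoring scheme produces a table of counts indexed by sites and years. Often most entries are missing and, for a rare species, most of the others are zero. \citet{Bri26} impute such tables with a zero-inflated Poisson log-normal (ZI-PLN) model. They rely on a latent covariance of low rank $q$, and give conditions on the visit pattern under which it is identifiable. They leave open the consistency of their estimator, and report that they could not fit a latent layer for presence.

Their main data set has four or five positive counts per site, and the selected rank is $16$. One cannot hope to recover the latent vector of a site from so few counts. The realistic goal is to learn the \emph{distribution} of a missing count given the observed ones, from which imputations and prediction intervals are derived. We ask how many sites this requires, and which assumptions make it possible.

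\paragraph{Related works.}
The Poisson log-normal model is due to \citet{AH89}. Its low-rank and zero-inflated versions are studied by \citet{CMR18} and \citet{BCGM25}. Guarantees for completing count tables mostly concern the recovery of a low-rank matrix of natural parameters \citep{CX16,RJMS19,CL22,HG26}, which needs more observations per row than factors.

With fewer observations, \citet{CLV23} and \citet{ZZNL26} estimate a low-rank matrix of second moments. For estimation in Frobenius norm, a max-norm bound is known to replace the rank at the price of a square-root rate \citep{SS05,CZ16}. Such results do not control predictive distributions, which involve all the visits of a site jointly. Indeed, Proposition~\ref{prop:nongauss} below exhibits bounded latent vectors for which prediction needs exponentially many sites. We know of no earlier minimax analysis of predictive imputation in the Poisson log-normal family.

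\paragraph{Our contribution.}
We work with bounded latent means and variances, and with ignorable visits whose intensity varies between sites (Assumptions [D1] and [D2] below). Let $k$ be the nominal number of visits per site times the scale of the presence probability. When all years are equally monitored, we prove that the minimax regret lies between constant multiples of $\varepsilon$ and $\varepsilon\log(e/\varepsilon)$, where
\begin{equation}\label{eq:rate}
\varepsilon=\min\Big\{1,\ \frac{pq}{nk},\ \sqrt{\frac pn}+\frac{p}{nk}\Big\}.
\end{equation}
The logarithm disappears when $k\ge1$, $n\ge p$ and $q\ge k\sqrt{n/p}$. The regret is then of order $\sqrt{p/n}$, whatever the rank and the number of visits. The upper bound holds for arbitrary visit propensities, with covariates and a latent presence layer.

The proof rests on an inequality of independent interest. The divergence between two Poisson log-normal or logistic-normal laws with bounded means and variances is at most a constant times the squared Euclidean distance between their parameters. The constant depends neither on the dimension nor on the eigenvalues of the covariances. We also give a convex estimator for the basic model, and show that the Gaussian assumption, unlike the rank, cannot be dropped.

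\paragraph{Paper outline.}
Section~\ref{sec:model} sets up the model and proves the inequality. Section~\ref{sec:imputation} contains the minimax theorem and its consequences. Section~\ref{sec:inference} presents the convex estimator, and Section~\ref{sec:discussion} states the limits of the results. Two remaining proofs are in the appendix.

\section{Model and partial observations}\label{sec:model}

\subsection{Data and notations}

We fix $M\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $M$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

\paragraph{Partial observations.}
A site has counts $Y=(Y_1,\dots,Y_p)$, with $p\ge2$, and covariates $x=(x_1,\dots,x_p)$, where $x_j\in\mathbb R^d$, $|x_j|\le1$ and $d\le p$. We observe $x$, the set $O$ of visited years, and $Y_O=(Y_j)_{j\in O}$. The table consists of $n+1$ independent and identically distributed sites. We impute one of them, and call $\Dcal$ the data from the other $n\ge 1$.

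\paragraph{Visits and ignorability.}
Each site has unobserved propensities $a=(a_1,\dots,a_p)\in[0,\infty)^p$ and an unobserved effort $\xi>0$. The joint law of $(x,a)$ is arbitrary, except that $\sum_j a_j\le m$ for a given $m\in(0,p]$.
\begin{description}
\item[\mbox{[D1]}] The effort is independent of $(x,a)$, with $\Esp\xi=1$ and $\Esp\xi^5\le M$. Given $(x,a,\xi)$, the years are visited independently, with probabilities $1-e^{-\xi a_j}$. Given $x$, the counts are independent of $(a,\xi,O)$.
\item[\mbox{[D2]}] The effort has a density $g$ such that $g(t)\le M\,\Prob(\xi>t)$ for all $t>0$.
\end{description}
This is a complementary log-log model with a random site effect. The propensities can describe an effort that increases over time, or sites that are open only during a window of years. Assumption [D2] holds, for a suitable $M$, for log-normal efforts and for gamma efforts of shape at least one. It excludes a constant effort. The design is called \emph{uniform} when $a_j=m/p$ for all $j$. The law of $(x,a,\xi)$ is treated as known.

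\subsection{The ZI-PLN model with two latent layers}

Let $\expit(z)=1/(1+e^{-z})$, and fix a known rarity scale $\pi\in(0,1]$.

\begin{model}\label{mod}
The vector $(Z_j,V_j)_{j\le p}\in\mathbb R^{2p}$ has law $\Ncal(0,\Sigma)$ and is independent of $x$. Given this vector and $x$, the years are independent, and
\[
U_j\sim\Bcal\big(\pi\expit(\nu_j+x_j^\top\gamma+V_j)\big),\qquad
Y_j\mid U_j\sim\Pcal\big(U_j\exp(\mu_j+x_j^\top\beta+Z_j)\big).
\]
For $1\le q\le 2p$, the set $\Theta_q$ contains the parameters $\theta=(\mu,\nu,\beta,\gamma,\Sigma)$ such that $\Sigma$ has rank at most $q$, and such that $|\mu_j|$, $|\nu_j|$, $|\beta|$, $|\gamma|$ and the diagonal entries of $\Sigma$ are at most $M$. The subset $\Theta_q^0$ is defined by $V=0$ and $\beta=\gamma=0$.
\end{model}

Taking $V=0$ and $\pi=1$ gives the model of \citet{Bri26} with year effects and bounded covariates. The set $\Theta_{2p}$ imposes no rank constraint, and allows Gaussian site effects in both parts. We set
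\[
k=\pi m.
\]
Under the uniform design, the expected number of positive counts per site is of order $k$.

\paragraph{Imputation.}
For $j\notin O$, let $P_j$ be the true conditional law of $Y_j$ given $(x,O,Y_O)$. An \emph{imputation rule} computes a law $\widehat P_j$ from $(\Dcal,x,O,Y_O)$. Its regret and the minimax regret are
\[
\Rcal(\widehat P,\theta)=\frac1k\,\Esp\sum_{j\notin O}a_j\KL(P_j\,\|\,\widehat P_j),
\qquad
\Rcal_q^*=\inf_{\widehat P}\sup_{\theta\in\Theta_q}\Rcal(\widehat P,\theta).
\]
Under the uniform design, $\Rcal$ is the excess logarithmic loss over all missing entries of a site, divided by $\pi p$. This normalization prevents a rule from looking accurate merely because the species is almost always absent.

\subsection{A dimension-free information inequality}

Consider $N$ coordinates, each of Poisson or Bernoulli type. Draw $Z\sim\Ncal(\eta,\Sigma)$ in $\mathbb R^N$. Given $Z$, draw the coordinates independently from $\Pcal(e^{Z_\alpha})$ or $\Bcal(\expit Z_\alpha)$, according to their type. Let $Q_{\eta,\Sigma}$ be the resulting law.

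\begin{theorem}\label{thm:ineq}
Suppose that $|\eta_\alpha|,|\eta'_\alpha|\le2M$ and $\Sigma_{\alpha\alpha},\Sigma'_{\alpha\alpha}\le M$ for all $\alpha$. Then
\[
\KL(Q_{\eta,\Sigma}\,\|\,Q_{\eta',\Sigma'})\le C\big(|\eta-\eta'|^2+\|\Sigma-\Sigma'\|_F^2\big).
\]
\end{theorem}

If the eigenvalues were bounded below, this would follow from the Gaussian formula and data processing. For singular covariances the latent divergence can be infinite. A direct coupling of the latent vectors does not suffice either: between $\Sigma=0$ and $\Sigma'=\delta I$ it gives $N\delta$, whereas the theorem gives $N\delta^2$.

We prove the theorem by generating each count from a Brownian path started at its latent value. The Brownian noise then supplies the missing eigenvalue bound. The representation is the stochastic localization of \citet{Eld13}, in the filtering form of \citet{EM22}, applied to the law of the count. The useful feature here is that, in an exponential family, the latent value enters only as the starting point.

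Let $h(y)=1/y!$ on $\mathbb N$ for the Poisson type, and $h(y)=1$ on $\{0,1\}$ for the Bernoulli type. For $t\in[0,1]$ and $z\in\mathbb R$, define the probability mass function
\[
f_{t,z}(y)=h(y)\exp\{zy-ty^2/2-\Psi_t(z)\}.
\]
Its mean is $\Psi_t'(z)$ and its variance is $\Psi_t''(z)$. The law of a coordinate with latent value $z$ is $f_{0,z}$.

\begin{lemma}\label{lem:diffusion}
\emph{(a)} We have $0\le\Psi_t''(z)\le\Psi_t'(z)\le e^z$, and $\Psi_t''(z)\le C_0/t$ for $t>0$, where $C_0$ is an absolute constant.

\emph{(b)} For each continuous path $(X_t)_{t\in[0,1]}$, there is a unique solution of
\begin{equation}\label{eq:ode}
H_t=X_t+\int_0^t\Psi_u'(H_u)\dd u .
\end{equation}
If $X$ is a standard Brownian motion started at $z$, then $\Esp f_{1,H_1}=f_{0,z}$. Moreover, $\Esp\sup_t\Psi_t'(H_t)^r\le C_r(1+e^{rz})$ for each $r\ge2$.
\end{lemma}

\begin{proof}
(a) The Bernoulli case is immediate. In the Poisson case, write $f=f_{t,z}$ and let $Y\sim f$. We have $(y+1)f(y+1)=\varphi(y)f(y)$, where $\varphi(y)=e^{z-t/2-ty}$ is nonincreasing. Hence $\Esp Y=\Esp\varphi(Y)\le e^z$, and
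\[
\Esp[Y(Y-1)]=\Esp[Y\varphi(Y)]\le\Esp Y\,\Esp\varphi(Y)=(\Esp Y)^2.
\]
So the variance is at most the mean.

Let $y_0$ be a mode. The second differences of $\log f$ are at most $-t$, so $f(y_0\pm r)e^{tr(r-1)/2}$ is nonincreasing in $r\in\mathbb N$. On either side of the mode, $|Y-y_0|$ is therefore stochastically dominated by the law proportional to $e^{-tr(r-1)/2}$. The second moment of this law is at most $C_0/t$.

(b) By (a), the drift is locally Lipschitz uniformly in time, and globally Lipschitz on each interval $[t_0,1]$ with $t_0>0$. This gives existence and uniqueness.

To identify the law of the solution, draw $Y\sim f_{0,z}$ and an independent Brownian motion $B$, and put $H_t=z+tY+B_t$. By the Cameron--Martin formula, the law of $Y$ given $(H_u)_{u\le t}$ is proportional to $f_{0,z}(y)e^{y(H_t-z)-ty^2/2}$. It is therefore $f_{t,H_t}$. This gives $\Esp f_{1,H_1}=f_{0,z}$. Also, $\Psi_t'(H_t)$ is the martingale of conditional means of $Y$, so Doob's inequality gives the moment bound.

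Finally, $H_t-\int_0^t\Psi'_u(H_u)\dd u$ is a continuous martingale in the filtration of $H$, with quadratic variation $t$. By L\'evy's theorem, it is a Brownian motion started at $z$. By uniqueness, $H$ is the solution of \eqref{eq:ode} driven by this motion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
\emph{Step 1: coupling the paths.} Let $W$ be a Brownian motion in $\mathbb R^N$. For $t>0$, put
\[
X_t=\eta+(\Sigma+tI)\int_t^\infty(\Sigma+uI)^{-1}\dd W_u.
\]
For $s\le t$, we have $\Cov(X_s,X_t)=\Sigma+sI$. So $X$ extends continuously to $t=0$, and is a standard Brownian motion started at an independent point $X_0\sim\Ncal(\eta,\Sigma)$. Define $X'$ from $(\eta',\Sigma')$ with the same $W$. Since $(\Sigma+tI)(\Sigma+uI)^{-1}=I-(u-t)(\Sigma+uI)^{-1}$,
\[
X_t-X'_t=\eta-\eta'+\int_t^\infty(u-t)(\Sigma+uI)^{-1}(\Sigma-\Sigma')(\Sigma'+uI)^{-1}\dd W_u .
\]
Both inverses have operator norm at most $1/u$, and $\int_t^\infty(u-t)^2u^{-4}\dd u=1/(3t)$. Thus
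\begin{equation}\label{eq:coupling}
\Esp|X_t-X_t'|^2\le|\eta-\eta'|^2+\frac{\|\Sigma-\Sigma'\|_F^2}{3t}.
\end{equation}

\emph{Step 2: generating the counts.} Solve \eqref{eq:ode} in each coordinate to obtain $H$ from $X$ and $H'$ from $X'$. Given $X_0$, the coordinates of $H$ are independent. Lemma~\ref{lem:diffusion} then shows that $Q_{\eta,\Sigma}=\Esp\bigotimes_\alpha f_{1,H_{\alpha,1}}$, and likewise for $Q_{\eta',\Sigma'}$. By joint convexity of the divergence and the bound $\Psi_1''\le C_0$,
\begin{equation}\label{eq:klH}
\KL(Q_{\eta,\Sigma}\|Q_{\eta',\Sigma'})\le\frac{C_0}2\sum_\alpha\Esp(H_{\alpha,1}-H'_{\alpha,1})^2 .
\end{equation}

\emph{Step 3: stability of the solution.} Fix a coordinate and omit its index. Let $\delta_t=X_t-X'_t$ and
\[
\Lambda=1+\sup_t\Psi_t'(H_t)+\sup_t\Psi'_t(H'_t).
\]
By Lemma~\ref{lem:diffusion}(b), each moment of $\Lambda$ is bounded in terms of its order and $M$. By Lemma~\ref{lem:diffusion}(a) and the monotonicity of $\Psi'_u$,
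\[
\Psi_u'(H_u)-\Psi'_u(H'_u)=b_u(H_u-H'_u),\qquad 0\le b_u\le\min(\Lambda,C_0/u).
\]
Splitting at $u=1/\Lambda$ gives $\int_0^1b_u\dd u\le1+C_0\log\Lambda$. Solving the linear equation for $H-H'$, we find
\[
|H_1-H'_1|=\Big|\delta_1+\int_0^1b_u\delta_u\,e^{\int_u^1b_s\dd s}\dd u\Big|
\le|\delta_1|+e\Lambda^{1+C_0}\int_0^1|\delta_u|\dd u .
\]
Now $(\int_0^1|\delta_u|\dd u)^2\le2\int_0^1\sqrt u\,\delta_u^2\dd u$. As $\delta_u$ is Gaussian, $\Esp\delta_u^4\le3(\Esp\delta_u^2)^2$, and the Cauchy--Schwarz inequality gives $\Esp[\Lambda^{2+2C_0}\delta_u^2]\le C\,\Esp\delta_u^2$. Hence
\[
\Esp(H_1-H_1')^2\le2\Esp\delta_1^2+C\int_0^1\sqrt u\;\Esp\delta_u^2\dd u .
\]
Sum over the coordinates and apply \eqref{eq:coupling}. Since $u^{-1/2}$ is integrable on $(0,1)$, \eqref{eq:klH} gives the result.
\end{proof}

\section{Imputation}\label{sec:imputation}

\subsection{The minimax regret}

Let $\psi(t)=t\log(e/t)$ for $0<t\le1$, and $\psi(t)=1$ for $t>1$. Recall the definition \eqref{eq:rate} of $\varepsilon$.

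\begin{theorem}\label{thm:main}
\emph{(i)} Under \emph{[D1]} and \emph{[D2]},
\[
\Rcal_q^*\le C\min\Big\{\psi\Big(\frac{pq}{nk}\Big),\ \sqrt{\frac pn}+\psi\Big(\frac p{nk}\Big)\Big\}\le C\varepsilon\log(e/\varepsilon).
\]
\emph{(ii)} Under \emph{[D1]} and the uniform design, $\Rcal_q^*\ge c\,\varepsilon$. This remains true if the supremum is restricted to $\Theta_q^0$.
\end{theorem}

Comparing the two bounds gives the following.

\begin{corollary}\label{cor:threshold}
Assume \emph{[D1]}, \emph{[D2]} and the uniform design. Along any sequence of problems with $M$ fixed,
\[
\Rcal_q^*\to0\quad\text{if and only if}\quad\frac{nk}{p\max\{1,\min(q,k)\}}\to\infty .
\]
If $k\ge1$, $n\ge p$ and $q\ge k\sqrt{n/p}$, then $c\sqrt{p/n}\le\Rcal_q^*\le C\sqrt{p/n}$.
\end{corollary}

A rank constraint thus lowers the threshold for consistency only when the rank is of smaller order than the number of positive counts per site. For $q\ge k\ge1$, the condition is simply $n/p\to\infty$.

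\paragraph{Illustration.}
Identifiability from the realized visit pattern is neither necessary nor sufficient. Take the uniform design, $\pi=1$ and $q=2p$.

If $m=2$ and $n=\lceil p^{3/2}\rceil$, only $O(p^{3/2})$ pairs of years are observed together on average. For a positive definite $\Sigma$, the covariances of all other pairs can be perturbed without changing the law of the observed table. Yet the minimax regret is of order $p^{-1/4}$.

If $m=p$ and $n=\lceil C\log p\rceil$, all pairs are observed together with probability tending to one, as required by Assumption [A1] of \citet{Bri26}. Yet the minimax regret stays above a positive constant.

\subsection{Upper bound}\label{sec:upper}

Write $P_\theta^O$ for the law of $Y_O$ given $(x,O)$, and let $K(\theta,\theta')=\Esp\KL(P^O_\theta\|P^O_{\theta'})$. Define the weights
\[
v_j=\pi\Esp a_j,\qquad w_{jl}=\pi^2\Esp[a_ja_l],\qquad\text{so that}\quad\sum_jv_j\le k,\quad\sum_{j,l}w_{jl}\le k^2 .
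\]
For two parameters, let $\Delta_{jl}$ be the $2\times2$ blocks of $\Sigma-\Sigma'$, and put
\begin{align*}
e_j&=|\mu_j-\mu_j'|+|\nu_j-\nu'_j|+|\beta-\beta'|+|\gamma-\gamma'|,\\
\Gamma(\theta,\theta')&=\sum_jv_j\big(e_j^2+\|\Delta_{jj}\|_F^2\big)+\sum_{j\ne l}w_{jl}\|\Delta_{jl}\|_F^2 .
\end{align*}

\begin{lemma}\label{lem:site}
Under \emph{[D1]}, $K(\theta,\theta')\le C\,\Gamma(\theta,\theta')$. If $\Sigma=LL^\top$ and $\Sigma'=L'L'^\top$ with matrices of the same size, and $L_j$ denotes the two rows of year $j$, then also
\[
K(\theta,\theta')\le C\sum_jv_j\big(e_j^2+\|L_j-L'_j\|_F^2\big).
\]
\end{lemma}

\begin{proof}
Write $Y_j=U'_jU''_j\widetilde Y_j$. Here $U'_j\sim\Bcal(\pi)$ is independent of everything else, $U''_j$ is the logistic Bernoulli variable, and $\widetilde Y_j$ is the Poisson variable. Let $I=\{j\in O:U'_j=1\}$. Its law does not depend on $\theta$, and
\[
\Prob(j\in I\mid x,a)\le\pi a_j,\qquad\Prob(j,l\in I\mid x,a)\le M\pi^2a_ja_l\quad(j\ne l).
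\]
Given $O$, the vector $Y_O$ is a function of $I$ and $(U''_j,\widetilde Y_j)_{j\in I}$. Data processing and Theorem~\ref{thm:ineq} give $K\le C\,\Esp\Gamma_I\le C\,\Gamma$, where
\begin{equation}\label{eq:GammaI}
\Gamma_I=\sum_{j\in I}e_j^2+\sum_{j,l\in I}\|\Delta_{jl}\|_F^2 .
\end{equation}
For the second bound, generate both latent vectors from one standard Gaussian vector and use joint convexity. In each coordinate, $\KL(f_{0,z}\|f_{0,z'})\le(z-z')^2(e^z+e^{z'})$. By the Cauchy--Schwarz inequality and Gaussian moments, the mean of this bound is at most $C\,\Esp(z-z')^2$.
\end{proof}

The next lemma passes from observed entries to missing ones. The differentiation in its proof is the one behind the area theorem for erasure channels \citep{AKB04}.

\begin{lemma}\label{lem:effort}
Assume \emph{[D1]} and \emph{[D2]}. Let $Q$ be a finite mixture of laws from Model~\ref{mod}, possibly depending on $\Dcal$. The rule $\widehat P_j=Q(Y_j\in\cdot\mid x,Y_O)$ satisfies
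\[
k\,\Rcal(\widehat P,\theta)\le M\,\Esp\KL(P_\theta^O\|Q^O).
\]
\end{lemma}

\begin{proof}
Condition on $(\Dcal,x,a)$, and put $F(O)=\KL(P_\theta^O\|Q^O)$. This is finite by Theorem~\ref{thm:ineq} and convexity. By the chain rule, $F(O\cup\{j\})-F(O)$ is the mean of $\KL(P_j\|\widehat P_j)$ over $Y_O$.

Give the years independent exponential clocks of rates $a_j$, and let $O_t$ be the set of clocks that have rung by time $t$. Then $O$ has the law of $O_\xi$. The function $D(t)=\Esp F(O_t)$ vanishes at zero, and
\[
D'(t)=\Esp\sum_{j\notin O_t}a_j\{F(O_t\cup\{j\})-F(O_t)\}\ge0 .
\]
The conditional value of $k\Rcal$ is therefore
\[
\int_0^\infty g(t)D'(t)\dd t\le M\int_0^\infty\Prob(\xi>t)D'(t)\dd t=M\,\Esp D(\xi).\qedhere
\]
\end{proof}

We use Grothendieck's inequality in the following form \citep{Ver18}. If $\Sigma\succeq0$ has diagonal entries at most $M$, then
\begin{equation}\label{eq:groth}
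|\langle G,\Sigma\rangle|\le2M\|G\|_\square,\qquad\text{where}\quad\|G\|_\square=\max_{u,u'}u^\top Gu'
\end{equation}
and the maximum runs over sign vectors.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{The rule.} We use the progressive mixture of \citet{YB99}. Put the uniform prior on a finite set $\Tcal$ of parameters. Let $Q_i$ be the posterior predictive law after $i$ sites, and let $Q=(n+1)^{-1}\sum_{i=0}^nQ_i$.

By the chain rule, $\sum_i\Esp\KL(P_\theta^O\|Q_i^O)$ is the divergence between the law of $n+1$ sites and the prior mixture of such laws. The mixture dominates each component divided by $|\Tcal|$. Convexity and Lemma~\ref{lem:effort} thus give
\begin{equation}\label{eq:YB}
\Rcal(\widehat P,\theta)\le\frac Mk\Big\{\frac{\log|\Tcal|}{n}+\min_{\theta'\in\Tcal}K(\theta,\theta')\Big\}.
\end{equation}
With a single point in $\Tcal$, the second bound of Lemma~\ref{lem:site} gives $\Rcal\le C$. This settles the cases where the argument of $\psi$ exceeds one.

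\emph{Using the rank.} Write $\Sigma=LL^\top$, where $L$ has $q$ columns. Take nets of mesh $t\le1$ for the rows of $L$, the year effects, $\beta$ and $\gamma$. There are at most $6pq$ scalar parameters, so $\log|\Tcal|\le6pq\log(3M/t)$. Lemma~\ref{lem:site} gives $\min K\le Ckt^2$. The choice $t^2=pq/(nk)$ in \eqref{eq:YB} proves the first bound.

\emph{Ignoring the rank.} Consider the set $A$ of arrays $(\sqrt{w_{jl}}\,\Sigma_{jl})_{j\ne l}$, as $\theta$ ranges over $\Theta_{2p}$. Let $G$ have zero diagonal blocks and independent $\Ncal(0,w_{jl})$ entries in block $(j,l)$. Then $\|G\|_\square$ is a maximum of $2^{4p}$ centred Gaussian variables of variance at most $4k^2$. By \eqref{eq:groth}, the Gaussian width of $A$ satisfies
\[
\Esp\sup_\Sigma\langle G,\Sigma\rangle\le Ck\sqrt p .
\]
Sudakov's inequality states that a set of Gaussian width $\omega$ can be covered by $\exp(C\omega^2/\delta^2)$ balls of radius $\delta$ \citep{Ver18}. Apply it to $A$. Refine the resulting partition of $\Theta_{2p}$ at mesh $t$ in the diagonal blocks, the year effects, $\beta$ and $\gamma$, which make at most $7p$ scalars. Choose one parameter in each nonempty cell. By the first bound of Lemma~\ref{lem:site},
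\[
\log|\Tcal|\le Ck^2p/\delta^2+7p\log(3M/t),\qquad\min K\le C(\delta^2+kt^2).
\]
The choices $\delta^2=k\sqrt{p/n}$ and $t^2=p/(nk)$ in \eqref{eq:YB} prove the second bound.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

The difficulty is that the laws $P_j$ have no closed form. We separate them by projecting on orthogonal statistics of the observed counts, and then use Assouad's method \citep{Tsy09}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Reduction to a squared loss.} We work in $\Theta_q^0$ with $\nu=0$. The covariates play no role, and we condition on them. Put
\[
\rho=k/p,\qquad\phi(z)=\tfrac12(1-e^{-e^z}).
\]
For $j\notin O$, let
\[
u_j=P_j(Y_j>0)/\pi=\Esp[\phi(\mu_j+Z_j)\mid O,Y_O],\qquad\widehat u_j=\min\{1,\widehat P_j(Y_j>0)/\pi\}.
\]
The divergence dominates the squared Hellinger distance, so
\begin{equation}\label{eq:square}
\Rcal\ge\frac1{4p}\,\Esp\sum_{j\notin O}(u_j-\widehat u_j)^2 .
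\end{equation}
By the Paley--Zygmund and Markov inequalities, $\Prob(1/2\le\xi\le8M)\ge1/(8M)$. As $m\le p$, the event $E_j=\{1/2\le\xi\le8M,\ j\notin O\}$ has probability at least $c$. Given $\xi$ and $E_j$, the other years are visited independently with probability $\tau=1-e^{-\xi m/p}$, and $\pi\tau\ge\rho/4$.

\emph{Unknown means.} Take $\Sigma=0$ and $\mu_j=\pm\delta$, with $\delta^2=c\min\{1,1/(n\rho)\}$. By Lemma~\ref{lem:site} and Pinsker's inequality, changing one sign moves the law of $\Dcal$ by at most $1/2$ in total variation, if $c$ is small. Given $E_j$, the sign of $\mu_j$ does not affect $Y_O$, whereas $u_j=\phi(\pm\delta)$.

If two laws are within $1/2$ in total variation, the two mean squared errors of any estimator sum to at least a quarter of the squared gap between the targets. Averaging \eqref{eq:square} over the signs gives
\begin{equation}\label{eq:lbmean}
\sup_\theta\Rcal\ge c\min\{1,p/(nk)\}.
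\end{equation}

\emph{Unknown covariance.} Now take $\mu=0$ and an integer $1\le r\le\min(q,p/2)$. Choose disjoint groups of years $G_1,\dots,G_r$, each of size $s=\lfloor p/(2r)\rfloor\ge p/(4r)$. Let $J$ be the set of remaining years, so that $|J|\ge p/2$. For $W\sim\Ncal(0,I_r)$ and signs $\omega_{jb}$, set
\[
Z_l=W_b\quad(l\in G_b),\qquad Z_j=\delta\sum_{b=1}^r\omega_{jb}W_b\quad(j\in J),\qquad r\delta^2\le1 .
\]
Changing one sign $\omega_{jb}$ leaves the diagonal of $\Sigma$ unchanged. The two bounds of Lemma~\ref{lem:site} give $K\le C\rho^2(s\delta^2+p\delta^4)$ and $K\le C\rho\delta^2$. Hence $K\le C\rho\kappa\delta^2$, where $\kappa=\min(1,k/r)$. Choose
\[
\delta^2=c\min\{1/r,\ 1/(n\rho\kappa)\},
\]
so that one sign change again moves the law of $\Dcal$ by at most $1/2$.

Fix $j\in J$, and write $\Esp'$ for the expectation given $\Dcal$, $\xi$ and $E_j$. Let $S_b$ be the number of positive counts observed in $G_b$ at the imputed site. Put
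\[
\ell=s\pi\tau\ge k/(16r),\qquad T_b=(S_b-\Esp'S_b)/\sqrt{\ell+\ell^2}.
\]
Given $W$, the variable $S_b$ is binomial with mean $\ell\phi(W_b)$. Under $\Esp'$, the $T_b$ are therefore independent and centred, with variance at most one. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\Esp'(u_j-\widehat u_j)^2\ge\sum_{b=1}^r\big(\Esp'[u_jT_b]-\Esp'[\widehat u_jT_b]\big)^2 .
\end{equation}
Since $u_j$ is a conditional mean,
\[
\Esp'[u_jT_b]=\Esp'[\phi(Z_j)T_b]=\sqrt{\frac{\ell}{1+\ell}}\;\Cov\big(\phi(Z_j),\phi(W_b)\big).
\]
For a centred Gaussian pair $(X,X')$ with fixed variances, the derivative of $\Esp[\phi(X)\phi(X')]$ with respect to $\Cov(X,X')$ is $\Esp[\phi'(X)\phi'(X')]$. If both variances are at most one, this derivative is at least $c$, because $\phi'>0$ and $\Prob(|X|\le 2,|X'|\le2)\ge1/2$. As $\Cov(Z_j,W_b)=\omega_{jb}\delta$, we obtain
\[
\omega_{jb}\,\Esp'[u_jT_b]\ge c\sqrt\kappa\,\delta .
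\]
On the other hand, year $j$ is not observed at the imputed site. With the other signs fixed, $\Esp'[\widehat u_jT_b]$ is thus the same function of $(\Dcal,\xi)$ for both values of $\omega_{jb}$. By the two-point bound, each term of \eqref{eq:bessel} has mean at least $c\kappa\delta^2$ on average over the signs. Summing in \eqref{eq:square} gives
\begin{equation}\label{eq:lbcov}
\sup_\theta\Rcal\ge c\,r\kappa\delta^2\ge c\min\Big\{1,\frac kr,\frac{pr}{nk}\Big\}.
\end{equation}

\emph{Conclusion.} If $k\sqrt{n/p}<1$, then $\sqrt{p/n}<p/(nk)$ and \eqref{eq:lbmean} suffices. Otherwise $p/(nk)\le\sqrt{p/n}$, and we take $r=\lfloor\min(q,p/2,k\sqrt{n/p})\rfloor$. Then $k/r\ge pr/(nk)$, and $r\ge\min(q,k\sqrt{n/p})/8$ because $q\le2p$. So \eqref{eq:lbcov} is at least $c\varepsilon$.
\end{proof}

\subsection{Prediction intervals}

For a set $B$ computed from the data, $P_j(B)$ is its coverage conditionally on the whole observed table. The next bound therefore applies to all prediction intervals at once, on average over the missing entries.

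\begin{corollary}\label{cor:coverage}
The rules of Theorem~\ref{thm:main}(i), and of Theorem~\ref{thm:convex} below, satisfy
\[
\frac1m\,\Esp\sum_{j\notin O}a_j\sup_{B\subset\mathbb N}\big|P_j(B)-\widehat P_j(B)\big|\le2\pi\sqrt{\Rcal(\widehat P,\theta)} .
\]
In particular, under \emph{[D1]} and \emph{[D2]} with $k\ge1$ and $n\ge p$, an error of at most $C\pi(p/n)^{1/4}$ is attained uniformly over $\Theta_{2p}$.
\end{corollary}

\begin{proof}
Both laws give mass at most $\pi$ to the positive integers. By the Cauchy--Schwarz inequality and the Hellinger bound, the supremum is at most
\[
\sum_{y\ge1}|P_j(y)-\widehat P_j(y)|\le2\sqrt{\pi\KL(P_j\|\widehat P_j)}.
\]
Apply the Cauchy--Schwarz inequality again, with the weights $a_j/m$.
\end{proof}

\subsection{Roles of the latent dimension and of the Gaussian law}

The first proposition shows that a low-rank model is an adequate approximation even when the true covariance has full rank.

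\begin{proposition}\label{prop:rank}
Assume \emph{[D1]} and \emph{[D2]}. For every $\theta\in\Theta_{2p}$ and $1\le r\le2p$, there is $\theta'\in\Theta_r$ whose predictive laws have regret at most $C(1+k)/r$ under $\theta$.
\end{proposition}

\begin{proof}
We use a random projection. Write $\Sigma=LL^\top$ and put $\widetilde L=LG/\sqrt r$, where $G$ is a standard Gaussian matrix with $r$ columns. Each entry of $\widetilde L\widetilde L^\top-\Sigma$ has $L^4$ norm at most $C/\sqrt r$. Project the rows of $\widetilde L$ on the ball of radius $\sqrt M$ to obtain $L'$. Row $\alpha$ moves by at most $\big||\widetilde L_\alpha|^2-\Sigma_{\alpha\alpha}\big|$. Each entry of $L'L'^\top-\Sigma$ therefore has mean square at most $C/r$.

Keeping the other parameters, we get $\Esp\,\Gamma(\theta,\theta')\le C(k+k^2)/r$. Choose a realization that meets this bound, and apply Lemmas~\ref{lem:site} and~\ref{lem:effort}.
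\end{proof}

For $k\ge1$, the approximation error reaches $\sqrt{p/n}$ at the rank $k\sqrt{n/p}$. This is also where the terms $pq/(nk)$ and $\sqrt{p/n}$ of \eqref{eq:rate} meet.

\paragraph{Illustration on the waterbird survey.}
For species~B of \citet{Bri26}, there are $479$ sites, the years run from 1990 to 2023, and about $13\%$ of the entries are positive counts. This gives $k\approx4.5$ and $k\sqrt{n/p}\approx17$, while their BIC selected $q=16$. Our constants are unspecified and their fit includes fixed site effects, so only the orders of magnitude can be compared. They suggest that the selected rank may reflect the sample size as much as a number of ecological factors.

\medskip
The second proposition shows that the Gaussian law cannot be dropped in the same way. Its proof is in Appendix~\ref{app:nongauss}.

\begin{proposition}\label{prop:nongauss}
Assume \emph{[D1]} and the uniform design. In Model~\ref{mod}, set $V$, $\mu$, $\nu$, $\beta$ and $\gamma$ to zero, and let $Z$ have an unknown law on $\{-1,1\}^p$. If $k\ge C$ and $n\le pe^{ck}$, then every rule has regret at least $c$ for some such law.
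\end{proposition}

\section{Inference by a convex program}\label{sec:inference}

The mixture of Section~\ref{sec:upper} has exponentially many components. For the submodel $\Theta_p^0$, we now replace it with one estimate, obtained by convex optimization. In this section, $\Sigma=(\sigma_{jl})$ is the $p\times p$ covariance of $Z$, and the propensities $a_j\in(0,1]$ are nonrandom.

Put $X_j=Y_j\mathbf 1\{j\in O\}$, $\rho_j=\pi\Prob(j\in O)$ and $\rho_{jl}=\pi^2\Prob(j,l\in O)$. Since $\Prob(\xi\ge1/2)\ge c$, the ratios $\rho_j/v_j$ and $\rho_{jl}/(v_jv_l)$, for $j\ne l$, lie between $c$ and $C$.

\paragraph{Marginal parameters.}
We use three moments, as in the identifiability proof of \citet{Bri26}. For $r=1,2,3$,
\[
F_{jr}:=\rho_j^{-1}\Esp[X_j(X_j-1)\cdots(X_j-r+1)]=\expit(\nu_j)\exp(r\mu_j+r^2\sigma_{jj}/2).
\]
Let $\widehat F_{jr}$ be the empirical version, clipped to the range of $F_{jr}$ over $\Theta_p^0$. Taking logarithms gives an invertible linear system in $(\log\expit\nu_j,\mu_j,\sigma_{jj})$. Solve it, and clip each unknown to its range, to obtain $(\widehat\nu_j,\widehat\mu_j,\widehat s_j)$.

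\paragraph{Covariance.}
Let $T_{jl}=n^{-1}\sum_iX_{ij}X_{il}$ for $j\ne l$. Its mean is $\rho_{jl}F_{j1}F_{l1}e^{\sigma_{jl}}$. Most of the $T_{jl}$ may be zero, so this relation cannot be inverted entry by entry. Instead, let $\widehat\Sigma$ minimize the convex function
\[
\Phi(S)=\sum_{j\ne l}\big(\rho_{jl}\widehat F_{j1}\widehat F_{l1}e^{S_{jl}}-T_{jl}S_{jl}\big)+\sum_jv_j(S_{jj}-\widehat s_j)^2
\]
over the matrices $S\succeq0$ with diagonal entries at most $M$. No rank has to be selected. We impute with the predictive laws of $\widehat\theta=(\widehat\mu,\widehat\nu,\widehat\Sigma)$.

\begin{theorem}\label{thm:convex}
Assume \emph{[D1]}, nonrandom propensities in $(0,1]$, and $n\ge p\max(k,k^{-2})$. Uniformly over $\Theta_p^0$, the regret of this rule is at most $C\sqrt{p/n}$ under \emph{[D2]}. Without \emph{[D2]}, and in particular for a constant effort, it is at most $C(1+k)\sqrt{p/n}$.
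\end{theorem}

\begin{proof}
Let $\bar e_j$ be the largest absolute error among $\widehat\nu_j$, $\widehat\mu_j$, $\widehat s_j$ and $\widehat F_{j1}$. The empirical moments have variance at most $C/(nv_j)$, and all later operations are Lipschitz. Hence $\Esp\sum_jv_j\bar e_j^2\le Cp/n$.

Write $X=b+\zeta$, where $b=\Esp[X\mid Z,\xi]$. Given $(Z,\xi)$, the $\zeta_j$ are independent and centred. For $1\le r\le4$,
\begin{equation}\label{eq:moments}
0\le b_j\le Cv_j\xi e^{Z_j},\qquad\Esp[|\zeta_j|^r\mid Z,\xi]\le Cv_j\xi(1+e^{Z_j})^r .
\end{equation}
Split $T-\Esp T=R+\Xi$, where $\Xi$ is the off-diagonal part of $n^{-1}\sum_i\zeta_i\zeta_i^\top$. The entry $R_{jl}$ is a centred average of copies of $b_jb_l+b_j\zeta_l+\zeta_jb_l$. By \eqref{eq:moments} and $k\le p$,
\[
\Esp\sum_{j\ne l}\frac{R_{jl}^2}{v_jv_l}\le\frac Cn\sum_{j\ne l}(v_jv_l+v_j+v_l)\le\frac{Ckp}n .
\]
Appendix~\ref{app:cut} shows that $\Esp\|\Xi\|_\square\le Ck\sqrt{p/n}$.

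Put $\Delta=\widehat\Sigma-\Sigma$ and $\|\Delta\|_v^2=\sum_jv_j\Delta_{jj}^2+\sum_{j\ne l}v_jv_l\Delta_{jl}^2$. The matrix $\Sigma$ is feasible, and all feasible entries lie in $[-M,M]$. Strong convexity therefore gives
\begin{align*}
c\|\Delta\|_v^2\le-\langle\nabla\Phi(\Sigma),\Delta\rangle
={}&\langle R+\Xi,\Delta\rangle+\sum_{j\ne l}\rho_{jl}(F_{j1}F_{l1}-\widehat F_{j1}\widehat F_{l1})e^{\sigma_{jl}}\Delta_{jl}\\
&+2\sum_jv_j(\widehat s_j-\sigma_{jj})\Delta_{jj}.
\end{align*}
We bound $\langle\Xi,\Delta\rangle$ by \eqref{eq:groth}, following \citet{GV16}, and the other terms by the Cauchy--Schwarz inequality. This yields
\[
\|\Delta\|_v^2\le C\Big\{\|\Xi\|_\square+\sum_{j\ne l}\frac{R_{jl}^2}{v_jv_l}+(1+k)\sum_jv_j\bar e_j^2\Big\}.
\]
Since $n\ge p$ and $nk^2\ge p$, we obtain $\Esp\,\Gamma(\theta,\widehat\theta)\le Ck\sqrt{p/n}$. Under [D2], Lemmas~\ref{lem:site} and~\ref{lem:effort} finish the proof.

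Without [D2], condition on $\Dcal$ and use the notation of Lemma~\ref{lem:site}. For $j\notin O$, the variable $U'_j$ is independent of $(Y_O,U''_j\widetilde Y_j)$. By convexity and the chain rule, the mean of $\KL(P_j\|\widehat P_j)$ over $Y_O$ is at most $\pi$ times the divergence between the two laws of that pair. Theorem~\ref{thm:ineq} and \eqref{eq:GammaI} then give
\begin{align*}
k\Rcal&\le C\,\Esp\sum_{j\notin O}v_j\Gamma_{I\cup\{j\}}
\le C\,\Esp\Big[k\Gamma_I+\sum_jv_j\Big(e_j^2+\Delta_{jj}^2+2\sum_{l\in I\setminus\{j\}}\Delta_{jl}^2\Big)\Big]\\
&\le C(1+k)\,\Esp\,\Gamma(\theta,\widehat\theta).\qedhere
\end{align*}
\end{proof}

\section{Discussion}\label{sec:discussion}

Under our assumptions, a survey with at least about one positive count per site supports nearly optimal imputation once it has many more sites than years. This holds without a rank constraint, and even when most pairs of years are never observed together. A latent layer for presence leaves the upper bounds unchanged. The Gaussian form of the latent law, on the other hand, is an assumption that deserves checking: without it, the required number of sites can be exponential in $k$.

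Several limits remain. The bounds of Theorem~\ref{thm:main} may differ by the factor $\log(e/\varepsilon)$ outside the exact regime of Corollary~\ref{cor:threshold}, and the lower bound is proved only for the uniform design. For a constant effort we have only Theorem~\ref{thm:convex}, and we do not know whether its factor $1+k$ can be removed. The constants grow quickly with $M$, and unrestricted fixed site effects are not covered.

On the computational side, the convex estimator handles neither covariates nor the presence layer. Its predictive laws also have to be evaluated, for instance by Monte Carlo. Our results concern exact predictive laws, and give no guarantee for their variational approximations.

\appendix

\section{Proof of Proposition~\ref{prop:nongauss}}\label{app:nongauss}

We keep the notation of Section~\ref{sec:lower}. Inequality \eqref{eq:square} does not use the Gaussian law. Draw $N=\lceil e^{c_1k}\rceil$ independent uniform vectors $z^1,\dots,z^N$ in $\{-1,1\}^p$, with $c_1$ chosen below. Each site receives a uniform label $h$ and has latent vector $z^h$. We average over the choice of these vectors and condition on $E_j$.

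\emph{The true predictive law nearly determines $Z_j$.} The Hellinger affinity between the laws of a count with latent values $1$ and $-1$ is at most $1-c\pi$. By Markov's inequality for the square root of the likelihood ratio, a given wrong label has likelihood at least that of the true one with probability at most
\[
\Esp\big[(1-c\pi\tau/2)^{p-1}\mid E_j\big]\le e^{-2c_1k},
\]
for $c_1$ small enough. Maximum likelihood therefore recovers the label from $Y_O$ and the vectors $z^h$, except with probability $e^{-c_1k}$. Since $u_j$ is the conditional mean of $\phi(Z_j)$ given this information,
\[
\Esp[(u_j-\phi(Z_j))^2\mid E_j]\le e^{-c_1k}.
\]

\emph{The data do not.} The probability that some training site has the label of the imputed site and has $j\in I$ is at most $n\rho/N$. If $n\le pe^{c_1k/2}$, this is at most $ke^{-c_1k/2}$, which is below $1/2$ for $k\ge C$. When there is no such site, $Z_j$ is a fair sign, independent of everything the rule sees. Hence
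\[
\Esp[(\widehat u_j-\phi(Z_j))^2\mid E_j]\ge(\phi(1)-\phi(-1))^2/8.
\]
For $k\ge C$, the triangle inequality gives $\Esp[(u_j-\widehat u_j)^2\mid E_j]\ge c$. We conclude with \eqref{eq:square}. \qed

\section{The noise matrix of Theorem~\ref{thm:convex}}\label{app:cut}

Given all the pairs $(Z_i,\xi_i)$, let $\zeta_i'$ be independent copies of the $\zeta_i$. Let $J$ be a uniform random subset of the years. Then $\Xi$ is four times the mean over $J$ of its restriction to $J\times J^c$. In that restriction, the second factor $\zeta_i$ can be replaced by $\zeta_i'$ without changing the law. Restriction to a rectangle does not increase $\|\cdot\|_\square$. Therefore
\[
n\,\Esp\|\Xi\|_\square\le4\,\Esp\max_{u,u'}\sum_{i,l}(\zeta_i^\top u)\,\zeta'_{il}u'_l .
\]
The $\zeta'_{il}$ are conditionally independent and centred, so we may multiply them by independent signs at the cost of a factor two. The expected maximum of $4^p$ Rademacher sums is at most $\sqrt{2\log4^p}$ times the largest Euclidean norm of their coefficients. With Jensen's inequality, this gives
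\begin{equation}\label{eq:cut}
n\,\Esp\|\Xi\|_\square\le C\sqrt{pA},\qquad A=\Esp\max_u\sum_i|\zeta_i'|^2(\zeta_i^\top u)^2 .
\end{equation}

By \eqref{eq:moments}, each summand of $A$ has mean $\Esp[|\zeta'|^2|\zeta|^2]\le Ck^2$. On the range of $\zeta_i^\top u$, the map $t\mapsto|\zeta'_i|^2t^2$ has Lipschitz constant $\lambda_i=2|\zeta'_i|^2\|\zeta_i\|_1$. Let $\varsigma_i$ be independent signs. Symmetrization and the contraction principle \citep{LT91} give
\[
A\le Cnk^2+C\,\Esp\Big\|\sum_i\varsigma_i\lambda_i\zeta_i\Big\|_1\le Cnk^2+C\sqrt{np\,\Esp[\lambda_1^2|\zeta_1|^2]} .
\]
Expand $\Esp[|\zeta'|^4\|\zeta\|_1^2|\zeta|^2]$ as a sum over two indices for $\zeta'$ and three for $\zeta$. By \eqref{eq:moments}, each distinct index $j$ within either group contributes one factor $v_j\xi$. The remaining log-normal factors have bounded mean by H\"older's inequality. As $\Esp\xi^5\le M$, the sum is at most
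\[
C(k+k^2)(k+k^2+k^3)\le C(k^2+k^5).
\]
The condition $n\ge p\max(k,k^{-2})$ gives $p(k^2+k^5)\le2nk^4$. So $A\le Cnk^2$, and \eqref{eq:cut} yields $\Esp\|\Xi\|_\square\le Ck\sqrt{p/n}$. \qed

\end{document}
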